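# A Sharp Threshold for Eliminating Auxiliary Predicates from Safe Generate-and-Test Programs with Conditional Literals and Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional literals can replace some auxiliary predicates of an answer set program. We determine how many auxiliary atoms they can replace when the resulting program has to be safe. We consider generate-and-test programs over the integers in which each candidate solution determines its auxiliary atoms, auxiliary predicates do not occur inside conditional literals, and all numbers are polynomially bounded in the size $m$ of the candidate. If there are $o(m/\log m)$ auxiliary atoms, then all auxiliary predicates, recursive or not, can be eliminated. At every other polynomially bounded growth rate, there are inputs on which the number of auxiliary atoms of a fixed four-rule program cannot be reduced by more than a constant factor within this class of programs. The elimination stores the auxiliary atoms in the subsets of the answer set that are examined by the minimality test. The lower bound is unconditional.

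## 1 Introduction

An answer set program typically generates candidate solutions, defines auxiliary predicates in terms of them, and rejects some candidates by constraints. The auxiliary predicates are absent from the specification, but a proof of correctness has to account for each of them.

Hansen and Lierler [15] give a semantics for programs with conditional literals and arithmetic. They observe that a conditional literal removes the auxiliary predicate from the usual encoding of graph coloring, and they ask how this step can be generalized. In their example it suffices to unfold one nonrecursive definition. Unfolding does not apply to Listing 1, which describes Latin squares with a bounded diagonal sum.

**Listing 1.** Latin squares with a test on the diagonal.
```
1  {cell(I,J,1..N)} :- size(N), I = 1..N, J = 1..N.
2  :- size(N), I = 1..N, J = 1..N; not cell(I,J,K) : K = 1..N.
3  :- cell(I,J,K), cell(I,J,L), K != L.
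4  :- cell(I,J,K), cell(I,L,K), J != L.
5  :- cell(I,J,K), cell(L,J,K), I != L.
6  sum(0,0).
7  sum(I,S+K) :- sum(I-1,S), cell(I,I,K).
8  :- size(N), sum(N,S), limit(B), S > B*N.
```

Nevertheless, $sum/2$ can be eliminated, and the result can be kept safe. The reason is that a candidate has $n^2$ atoms, while only $n+1$ auxiliary atoms are true in it.

This paper finds the growth rate at which such counting stops being sufficient. For the programs defined in Section 2, with candidates of size $m$, the threshold is $m/\log m$. Below it, all auxiliary atoms can be removed. From it on, only a constant factor can be saved in the worst case. The elimination makes the program nontight, and we show that this cannot be avoided. Its new variables range over intervals of polynomial length. The exponents are large, so the result concerns expressive power and is not a proposal for faster solving.

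The removal of atoms from propositional programs is studied as forgetting [13]. Size lower bounds for translations without new atoms were proved by Lifschitz and Razborov [18], under a complexity assumption, and by Shen and Zhao [21]. Zhang and Zhang [23] separate classes of programs by the arity of auxiliary symbols. Ajtai [1] and Emdin et al. [7] bound the number of guessed bits needed to express parity. To our knowledge, no earlier result gives a general condition under which recursive auxiliary predicates can be removed from a safe program with variables, together with a matching lower bound.

Two earlier ideas underlie the construction. The first is to use the minimality test as a universal quantifier, as Eiter and Gottlob [4] and Eiter and Polleres [5] do with fresh atoms. The second, due to Lynch [19] and to Grandjean and Olive [14], is to store a computation in one subset of an initial segment of the integers. Here there are no fresh atoms, and the only storage is a subset of an arbitrary, possibly sparse, answer set. Most of the work goes into addressing that storage with only a constant-factor loss. The lower bound uses a function in the style of Sipser [22] and an encoding argument in the style of Razborov [20].

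Section 2 defines the programs considered. Section 3 describes the elimination, and Section 4 gives the lower bound. The main result, Theorem 2, is in Section 5. The propositions are proved in the appendix.

## 2 Syntax and Semantics of Split Programs

### 2.1 Preliminaries: Programs and Answer Sets

We use the language of [15]. Terms are formed with $+,-,\times$, integer division $/$, remainder (written $\bmod$ here), absolute value, and intervals. A *basic literal* is an atom preceded by at most two occurrences of *not*. The head of a rule is an atom (a *basic rule*), an atom in braces (a *choice rule*), or $\bot$ (a *constraint*). The body is a list of conditional literals $H:\mathbf L$. Here $H$ is a basic literal, a comparison or $\bot$, and $\mathbf L$ is a list of basic literals and comparisons. Basic literals and comparisons count as conditional literals with empty $\mathbf L$. We identify numerals with integers, and logarithms are binary.

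The translation $\tau$ [11, 15] turns a ground basic literal into the disjunction over the values of its arguments. A comparison is true if it holds for some values of its two sides. A conditional literal becomes the conjunction of the implications $\tau\mathbf L\to\tau H$ over all values of its local variables.

Let $M$ be a finite set of atoms whose predicates do not occur in the heads of $\Pi$. A set $T$ disjoint from $M$ is an *answer set of $\Pi$ for $M$* if $M\cup T$ is an answer set of $\Pi\cup M$. Write $\langle U,T\rangle$ for the here-and-there interpretation $\langle M\cup U,M\cup T\rangle$. By [15, Theorem 2], $T$ is an answer set for $M$ iff $\langle T,T\rangle$ satisfies $\tau\Pi$ and no $\langle U,T\rangle$ with $U\subsetneq T$ does.

A list of basic literals and comparisons *binds* a set of variables if these can be ordered so that each variable $X$ is an argument of an unnegated atom of the list, or occurs in a comparison $X=t$ of the list in which the variables of $t$ are already bound. A rule is *safe* if its basic literals and comparisons bind its global variables and, given those, each list $\mathbf L$ binds the local variables of its conditional literal.

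### 2.2 Split Programs

There are finitely many predicates, divided into *input*, *output* and *auxiliary* ones. Input and output predicates are *visible*. Input predicates never occur in heads. An *input of size* $n\ge2$ is a set of input atoms with integer arguments in $[-n,n]$ whose only atom of the form $size(\cdot)$ is $size(n)$. Given $n$ and an integer $e\geq 1$, a set of atoms is *$e$-bounded* if all its arguments are integers in $[-n^e,n^e]$.

**Definition 1.** A *test* is a safe program whose constants are numerals, whose heads contain only auxiliary predicates, and in which no auxiliary predicate occurs in a conditional literal with nonempty $\mathbf L$. A *split program* is a union $G\cup D\cup C$, where

- the *generating part* $G$ is a safe program without auxiliary predicates,
- $D$ is a test consisting of basic rules, and
- $C$ is a test consisting of constraints.

The *candidates* for an input $I$ are the answer sets of $G$ for $I$. A candidate $T$ is a *solution* if $D$ has an answer set $A$ for $I\cup T$ such that $I\cup T\cup A$ satisfies $C$. By the splitting theorem [10], the solutions are the output parts of the answer sets of the whole program. Two programs are *equivalent on* a class $\mathcal I$ of inputs if these output parts are the same for every $I\in\mathcal I$.

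**Definition 2.** A split program is *regular* on $\mathcal I$ if there is an $e$ such that, for every $I\in\mathcal I$ and every candidate $T$, program $D$ has exactly one answer set $A$ for $I\cup T$, and $T\cup A$ is $e$-bounded. It *uses at most $g$ auxiliary atoms* if always $|A|\le g(|T|)$. It is *dense* if there is a $\delta>0$ such that always $|T|\ge n^\delta$.

Uniqueness of $A$ is a form of the "enough visible atoms" condition [17]. It holds whenever $D$ is stratified. Listing 1 is regular and dense on all inputs, and it uses at most $\sqrt m+1$ auxiliary atoms.

We use the following consequence of safety throughout. At polynomially bounded arguments, a term has polynomially many values, all polynomially bounded. Hence, to evaluate a fixed safe program on $e$-bounded sets, it suffices to substitute for its variables the constants of the program and integers of absolute value $n^{O(1)}$. By induction along the binding order, every other substitution makes the body, or the list $\mathbf L$, false. We call the instances that remain *relevant*.

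## 3 Elimination via the Minimality Test

### 3.1 Preliminaries: Patterns

The formulas below are evaluated at an input $I$ of size $n$ and sets $U\subseteq T$ of output atoms. Each quantifier ranges over the integers in some $[-n^k,n^k]$, with its own constant $k$. A *basic formula* is

- a comparison, whose terms may contain $n$;
- a visible basic literal, evaluated in $I\cup T$; or
- an expression $p^U(\mathbf x)$, meaning $p(\mathbf x)\in U$.

*Existential formulas* are built from basic formulas by $\wedge,\vee,\exists$. *Patterns* are built by $\wedge,\vee,\exists$ from three kinds of blocks: existential formulas, their negations, and formulas $\forall\mathbf X(\mathbf L\to H)$ where $H:\mathbf L$ is a conditional literal over visible predicates. In general, the negation of a pattern is not a pattern.

**Proposition 1.** *Let $G$ be a safe program without auxiliary predicates and let $\Phi$ be a closed pattern. There is a safe program $G[\Phi]$ without auxiliary predicates such that, for every input, $T$ is an answer set of $G[\Phi]$ iff $T$ is an answer set of $G$ and $\Phi$ holds for all $U\subsetneq T$.*

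Thus a candidate can be rejected by writing a reason for its rejection into one of its subsets. The pattern $\Phi$ has to say that $U$ does not contain a valid reason.

### 3.2 An Answer Set as Memory

Fix $e$ and $\delta>0$. Call $T$ *large* if it is $e$-bounded and $m=|T|\ge n^\delta$. Positional notation gives a one-to-one coding of the $e$-bounded output atoms by integers in some $[0,n^{e_1})$, where the code is a polynomial in $n$ and the arguments. We identify atoms with their codes. Then "$x\in U$" is an existential formula $u(x)$. Let $T^+$ consist of the $\lfloor m/2\rfloor$ largest elements of $T$.

The patterns in this subsection refer to $U$ only through $u$. *Parameters* are free variables that range over $[0,n^k)$ for some constant $k$. The first step shows that a subset can name any fixed number of them.

**Proposition 2.** *For every pattern $\Phi(\mathbf s)$ with parameters $\mathbf s$ there is a closed pattern $\Phi^\circ$ such that, for all sufficiently large $n$ and all large $T$:*

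*(a) if $\Phi(\mathbf s)$ holds for all $\mathbf s$ and all $U\subseteq T$, then $\Phi^\circ$ holds for all $U\subseteq T$;*

*(b) if $\Phi(\mathbf s)$ fails for some $\mathbf s$ and some $U\subseteq T^+$, then $\Phi^\circ$ fails for some $U\subsetneq T$.*

The second step stores $\Omega(m/\log n)$ integers in $U$. Part (a) says that every subset is either recognizably malformed or can be read as some set of integers.

**Proposition 3.** *For every $f\geq 1$ there are $c>0$ and patterns $\mathit{Bad}(\mathbf s)$, $\mathit{In}(\mathbf s,v)$, $\mathit{Out}(\mathbf s,v,v')$ with the following properties, for all sufficiently large $n$ and all large $T$. Here $v,v'$ range over $[0,n^f)$ with $v\le v'$.*

*(a) If $\mathit{Bad}$ fails for $\mathbf s$ and $U\subseteq T$, then there is an $S\subseteq[0,n^f)$ such that $v\in S$ implies $\mathit{In}$, and $S\cap[v,v']=\emptyset$ implies $\mathit{Out}$.*

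*(b) If $S\subseteq[0,n^f)$ and $|S|\le cm/\log n$, then there are $\mathbf s$ and $U\subseteq T^+$ for which $\mathit{Bad}$ fails, $\mathit{In}$ is equivalent to $v\in S$, and $\mathit{Out}$ is equivalent to $S\cap[v,v']=\emptyset$.*

### 3.3 Eliminating a Test

A *set pattern* is defined like a pattern, except that it does not mention $U$ and may use two further blocks, $v\in S$ and $S\cap[v,v']=\emptyset$.

**Proposition 4.** *For every test $R$ and every $e$ there are an $f$ and a closed set pattern $\Psi$, which uses its two further blocks only with $0\le v\le v'<n^f$, such that for every input $I$ and every $e$-bounded $T$:*

*(a) if $\Psi$ fails for some $S\subseteq[0,n^f)$, then $R$ has an $e$-bounded answer set for $I\cup T$;*

*(b) if $A$ is such an answer set, then $\Psi$ fails for some $S\subseteq[0,n^f)$ with $|S|=|A|$.*

In the next theorem, an answer set of $R$ serves as a reason to reject a candidate. The test may contain choice rules, and only one of its answer sets has to be small.

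**Theorem 1.** *Let $G$ be a safe program without auxiliary predicates, let $R$ be a test, and fix $e$ and $\delta$. There are $c>0$, $n_0$ and a safe program $G'$ without auxiliary predicates with the following properties. For every input $I$, each answer set of $G'$ is an answer set of $G$. For every large answer set $T$ of $G$:*

*(a) if $R$ has no $e$-bounded answer set for $I\cup T$, then $T$ is an answer set of $G'$;*

*(b) if $n\ge n_0$ and $R$ has an $e$-bounded answer set for $I\cup T$ with at most $c|T|/\log n$ atoms, then $T$ is not an answer set of $G'$.*

*Proof.* Take $f$ and $\Psi$ from Proposition 4, and apply Proposition 3 to $f$. Let $\Psi'$ be $\Psi$ with its two further blocks replaced by $\mathit{In}$ and $\mathit{Out}$, and let $\Phi(\mathbf s)=\mathit{Bad}\vee\Psi'$. Choose $n_0$ so that Propositions 2 and 3 apply for $n\ge n_0$, and put
$$G'=G[\,n<n_0\vee\Phi^\circ\,].$$
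For $n<n_0$, programs $G$ and $G'$ have the same answer sets. Let $n\ge n_0$.

In case (a), $\Psi$ holds for every $S$. Since $\Psi$ is monotone in its blocks, Proposition 3(a) shows that $\Phi$ holds for all $\mathbf s$ and $U$. Hence $\Phi^\circ$ holds for all $U$.

In case (b), Propositions 4(b) and 3(b) give $\mathbf s$ and $U\subseteq T^+$ for which $\Phi$ fails. Hence $\Phi^\circ$ fails for a proper subset of $T$.

All claims now follow from Proposition 1. ∎

## 4 Lower Bounds via Depth-Three Formulas

### 4.1 Preliminaries: Simple Formulas

A *monomial* is a conjunction of propositional literals, and a *DNF* is a disjunction of monomials. A formula is *simple* over a family $\mathcal D$ of DNFs if it is a conjunction of members of $\mathcal D$ or the negation of one member.

The head predicate of a rule *depends positively* on the predicate of each unnegated atom $H$ such that $H:\mathbf L$ is in the body. A program is *tight* if this relation has no cycles.

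**Proposition 5.** *Let a split program be regular on $\mathcal I$ and use at most $g'$ auxiliary atoms. Consider inputs in $\mathcal I$ of size $n$, with $m\le n\le m^{O(1)}$, that consist of a fixed set of atoms and an arbitrary subset of a set $V$ of atoms. As a Boolean function of $V$, the statement "$\{p(1),\dots,p(m)\}$ is not a solution" is a disjunction of at most*
$$2^m+m^{O(g'(m)+1)}$$
*simple formulas, each of size $m^{O(1)}$. They are simple over a family of at most $2^m m^{O(1)}$ DNFs that together contain $m^{O(1)}$ distinct monomials. If the generating part is tight, the summand $2^m$ can be omitted.*

### 4.2 A Program That Needs Its Auxiliary Atoms

Let $\Pi_0$ be the split program in Listing 2. Its output predicate is $p/1$, and its auxiliary predicates are $ok/1$ and $bad/0$.

**Listing 2.** The program $\Pi_0$.
```
p(1..M) :- len(M).
ok(I) :- row(I,J); y(I,J,K) : pos(K), not x(I,J,K).
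bad :- block(I), not ok(I).
:- not bad.
```

Fix integers $d\ge1$ and $r\ge d+4$. For $m\ge4$ and $1\le t\le m^d$, put $W=m^r$ and $n=m^{r+d+2}$. Let $i,j,k$ range over $[1,t]$, $[1,W]$, $[1,n]$, respectively. An input in the class $\mathcal I(m,t)$ consists of $size(n)$, $len(m)$, all atoms $block(i)$, $row(i,j)$, $pos(k)$, and an arbitrary set of atoms $x(i,j,k)$ and $y(i,j,k)$.

Row $(i,j)$ of block $i$ is *full* if, for every $k$, the input contains $x(i,j,k)$ or $y(i,j,k)$. Let $F_{m,t}$ be the Boolean function "every block has a full row". The only candidate of $\Pi_0$ is $\{p(1),\dots,p(m)\}$. It has at most $t$ auxiliary atoms, and it is a solution iff $F_{m,t}$ is false.

**Proposition 6.** *Let $\mathcal D$ be a family of at most $2^{2m}$ DNFs that together contain $m^{O(1)}$ distinct monomials. For all sufficiently large $m$, a disjunction of simple formulas over $\mathcal D$ that is equivalent to $F_{m,t}$ has at least $m^{(r-d-3)t}$ disjuncts.*

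Suppose that a split program is regular and equivalent to $\Pi_0$ on a union of classes $\mathcal I(m,t)$, and that it uses at most $g'$ auxiliary atoms. For those of the classes with $m$ sufficiently large, Propositions 5 and 6 give
$$(r-d-3)\,t\log m\ \le\ m+O\big((g'(m)+1)\log m\big).\tag{1}$$
If the generating part is tight, the summand $m$ can be omitted.

## 5 Connecting the Bounds

We can now state the main result.

**Theorem 2.** *Let $g:\mathbb N\to\mathbb N$ be polynomially bounded.*

*(a) Suppose that $g(m)=o(m/\log m)$. Then every split program that is regular and dense on a class $\mathcal I$ and uses at most $g$ auxiliary atoms is equivalent on $\mathcal I$ to a safe program without auxiliary predicates.*

*(b) Otherwise, there is a class $\mathcal I$ on which $\Pi_0$ is regular and dense and uses at most $g$ auxiliary atoms, but is not equivalent to any regular split program that uses $o(g)$ auxiliary atoms. In particular, it is not equivalent on $\mathcal I$ to any safe program without auxiliary predicates.*

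*Proof.* (a) Let the program be $G\cup D\cup C$, and let $\mathit{fail}$ be a fresh auxiliary atom. Form the test $R$ from $D\cup C$ by giving each constraint the head $\mathit{fail}$ and then adding `:- not fail`. If a candidate $T$ is a solution, $R$ has no answer set for $I\cup T$. Otherwise it has an $e$-bounded one with at most $g(|T|)+1$ atoms.

Take $G'$ from Theorem 1. Every solution is an answer set of $G'$, and every answer set of $G'$ is a candidate. Density gives $\log n\le\delta^{-1}\log|T|$, so $g(|T|)+1\le c|T|/\log n$ for all sufficiently large $n$. For these $n$, the answer sets of $G'$ are exactly the solutions.

Only finitely many pairs $(I,T)$ remain in which $I\in\mathcal I$ and $T$ is an answer set of $G'$ but not a solution. Exclude each of them by a ground constraint that lists the atoms of $I\cup T$ and the negations of all other $e$-bounded visible atoms. This constraint mentions $size(n)$, so it excludes no other pair.

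(b) Choose $d\geq 1$ with $g(m)\le m^d$ for $m\ge4$. Choose $\gamma>0$ such that $g(m)\ge\gamma m/\log m$ for infinitely many $m\geq 4$, and put $r=d+4+\lceil1/\gamma\rceil$. Let $\mathcal I$ be the union of the classes $\mathcal I(m,g(m))$ for these $m$. Program $\Pi_0$ is regular and dense on $\mathcal I$ and uses at most $g$ auxiliary atoms. With $t=g(m)$ we have $m\le\gamma^{-1}t\log m$, so (1) gives $g(m)=O(g'(m)+1)$. Since $g(m)\to\infty$ along these $m$, the function $g'$ is not $o(g)$.

Finally, a safe program without auxiliary predicates is a split program with $D=C=\emptyset$. If it is equivalent to $\Pi_0$, then it is regular, because its candidates are solutions of $\Pi_0$. ∎

The next theorem shows that the elimination has to leave the class of tight programs, and that it does not extend to guessed auxiliary atoms. It also bounds the threshold for source programs that contain no conditional literals.

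**Theorem 3.**

*(a) If only programs with a tight generating part are admitted as replacements, the conclusion of Theorem 2(b) holds for every unbounded, polynomially bounded $g$.*

*(b) There is a safe program that has exactly one auxiliary atom in each answer set and is not equivalent to any safe program without auxiliary predicates, even on a class of inputs for which all output parts have $n^{\Omega(1)}$ atoms.*

*(c) Let $g(m)=\omega(m\log^2m)$. There is a split program in which all lists $\mathbf L$ are empty, and a class on which it is regular and dense and uses at most $g$ auxiliary atoms, but is not equivalent to any safe program without auxiliary predicates.*

*Proof.* (a) Take $r=d+4$ and a sequence of values of $m$ along which $g(m)\to\infty$. Use (1) without the summand $m$.

(b) Replace the last three rules of $\Pi_0$ by
```
{pick(I)} :- block(I).
:- pick(I), pick(J), I != J.
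:- not pick(I) : block(I).
:- pick(I), row(I,J); y(I,J,K) : pos(K), not x(I,J,K).
```
The result is equivalent to $\Pi_0$ on every $\mathcal I(m,t)$. Apply Theorem 2(b) with $g(m)=m$.

(c) Replace the last three rules of $\Pi_0$ by
```
odd(K) :- pos(K), bit(K), not odd(K-1).
odd(K) :- pos(K), not bit(K), odd(K-1).
:- size(N), odd(N).
```
For large $m$, let $n=\min(g(m),m^2)$. The inputs consist of $size(n)$, $len(m)$, the atoms $pos(1),\dots,pos(n)$, and any subset of $\{bit(1),\dots,bit(n)\}$. The candidate is rejected iff the number of $bit$ atoms is odd.

Suppose that there is an equivalent safe program without auxiliary predicates. By Proposition 5, some depth-three circuit of size $m^{O(1)}$ accepts no even string and at least a fraction $2^{-m-1}$ of the odd strings. Its correlation with parity is therefore at least $2^{-m-1}$. Håstad [16] proved that a circuit of constant depth $k$ and size $s$ has correlation at most $2^{-\Omega(n/(\log s)^{k-1})}$ with the parity of $n$ bits. Hence $n=O(m\log^2m)$, a contradiction. ∎

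## 6 Conclusions and Future Work

For regular and dense split programs, $o(m/\log m)$ is exactly the range in which safe conditional literals and arithmetic can always replace the auxiliary predicates. Within this range, the arity and the recursive structure of the definitions do not matter.

For verification, the result exposes a conflict. Tools that rely on completion benefit from tightness, and they also benefit from having few auxiliary predicates. By Theorem 3(a), a general method of elimination cannot provide both.

Three questions remain open. First, for source programs without conditional literals, we have located the threshold only between $m/\log m$ and $m\log^2m$. This gap resembles the problem of defining connectivity in monadic NP with built-in relations [9]. Second, our upper bound does not cover auxiliary predicates that occur inside conditional literals or in the generating part. Third, it would be useful to identify classes of tests for which Proposition 1 gives groundings of low degree.

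## A Proofs of Propositions 1–6

### A.1 Proof of Proposition 1

By distributivity, $\Phi$ is equivalent to a disjunction of formulas $\Phi_j=\exists\mathbf Z(\gamma_1\wedge\dots\wedge\gamma_k)$. Each $\gamma_i$ is a basic formula, a formula $\neg\exists\mathbf X\,E$ with $E$ a conjunction of basic formulas, or a block $\forall\mathbf X(\mathbf L\to H)$. Take all their variables to be distinct and fresh.

For an atom $a$, construct a rule body $B_j(a)$ as follows.

- Begin with $size(N)$, and write $N$ for $n$. For each variable in $\mathbf Z$, add a comparison `Z = -Q..Q`, where $Q$ is the product $N\times\dots\times N$ that bounds its quantifier.
- Write $p^U(\mathbf x)$ as $p(\mathbf x)$. Put *not not* before every other unnegated atom of $\Phi_j$.
- Write $\neg\exists\mathbf X\,E$ as $a:E$, and write $\forall\mathbf X(\mathbf L\to H)$ as $H:\mathbf L$. In both cases, add the interval comparisons for $\mathbf X$ to the conditions.

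The program $G[\Phi]$ consists of:

1. the constraints of $G$;
2. the constraint with body $\mathit{Body},\ \mathit{not}\ p(\mathbf t)$, for each basic rule of $G$ with head $p(\mathbf t)$ and body $\mathit{Body}$;
3. the rule with head $p(\mathbf V)$ and body $\mathbf V=\mathbf t,\ \mathit{Body},\ B_j(p(\mathbf V))$, for each such basic rule and each $j$, with $\mathbf V$ fresh;
4. the same rule with head $\{p(\mathbf V)\}$, for each choice rule of $G$ and each $j$.

This program is safe and has the same classical models as $G$. Let $T$ be a model and let $U\subseteq T$. For either program, $\langle U,T\rangle$ violates the program iff some rule instance has a head atom $a\in T\setminus U$ and a body that holds at $\langle U,T\rangle$.

For such an $a$, an implication $E\to a$ holds at $\langle U,T\rangle$ iff $E$ does not. Formulas whose atoms all stand under negation have the same value at $\langle U,T\rangle$ as at $\langle T,T\rangle$. Hence some instance of $B_j(a)$ holds at $\langle U,T\rangle$ iff $\Phi_j$ is true.

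It follows that $\langle U,T\rangle$ violates $G[\Phi]$ iff it violates $G$ and $\Phi$ is true. Quantifying over $U\subsetneq T$ gives the claim. ∎

### A.2 Proof of Proposition 2

The following lemma adapts to the integers the ratio-set argument used in sum-product theory [2].

**Lemma 1.** *For all integers $f\ge1$ and all $\varepsilon>0$ there are a $k$ and a finite set $\mathcal F$ of interval-free terms in $X_1,\dots,X_k$ with the following property. If $n\ge2$, $A\subseteq[0,n^f)$ and $|A|\ge\max(k,n^\varepsilon)$, then every $s\in[0,n^f)$ is the value of a member of $\mathcal F$ at an increasing $k$-tuple from $A$.*

*Proof.* Put $Q=n^f$ and $A_0=A$, and define
$$
\begin{aligned}
Z_i&=\{(y_1-y_2)/(y_3-y_4): y_1,\dots,y_4\in A_i,\ y_3\ne y_4\},\\
A_{i+1}&=\{y+(z+1)y': y,y'\in A_i,\ z\in Z_i\},
\end{aligned}
$$
with integer division. Each $Z_i$ is the set of values on $A$ of a term that depends only on $i$.

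We claim that if none of $Z_0,\dots,Z_{i-1}$ contains $[0,Q)$, then $B_i=A_i\cap[0,Q^{i+1})$ has at least $|A|^{2^i}$ elements. This is clear for $i=0$. For the induction step, let $\xi$ be the least nonnegative integer outside $Z_i$. Since $0\in Z_i$, we have $1\le\xi<Q$ and $\xi-1\in Z_i$. So $y+\xi y'\in B_{i+1}$ for all $y,y'\in B_i$. These sums are distinct, because an equality between two of them would express $\xi$ as a member of $Z_i$. This proves the claim.

The claim gives $\varepsilon2^i\le f(i+1)$, which is false for some $i$ depending only on $f$ and $\varepsilon$. Hence one of $Z_0,\dots,Z_{i-1}$ contains $[0,Q)$. Let $k$ bound the number of variables in the terms defining these sets. Let $\mathcal F$ contain all terms obtained from them by substituting variables from $X_1,\dots,X_k$, with repetitions allowed. ∎

*Proof of Proposition 2.* A tuple of parameters can be extracted from the digits of one integer. So we may assume that there is one parameter $s\in[0,n^f)$, with $f\ge e_1$. Apply Lemma 1 with $\varepsilon=\delta/2$. Let $\Phi'$ be $\Phi$ with each $u(y)$ replaced by $u(y)\wedge y>x_k$. Define $\Phi^\circ$ as the disjunction of $\neg\exists x_1<\dots<x_k\bigwedge_iu(x_i)$ and
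$$
\begin{aligned}
\exists x_1<\dots<x_k\Big(&\textstyle\bigwedge_iu(x_i)\ \wedge\ \neg\exists y\big(u(y)\wedge y<x_k\wedge\bigwedge_iy\ne x_i\big)\ \wedge\\
&\textstyle\bigwedge_{F\in\mathcal F}\big(\neg\exists s\,(s=F(\mathbf x))\ \vee\ \exists s\,(s=F(\mathbf x)\wedge\Phi'(s))\big)\Big),
\end{aligned}
$$
where $s$ ranges over $[0,n^f)$. This is a pattern. In its second disjunct, $\mathbf x$ lists the $k$ smallest elements of $U$, and $\Phi'$ evaluates $\Phi$ on the rest of $U$. This gives (a).

For (b), the set $T\setminus T^+$ has more than $\max(k,n^{\delta/2})$ elements when $n$ is large. By Lemma 1, it contains an increasing tuple $\mathbf x$ with $F(\mathbf x)=s$ for some $F\in\mathcal F$. Then $\Phi^\circ$ fails for the proper subset $U\cup\{x_1,\dots,x_k\}$ of $T$. ∎

### A.3 Proof of Proposition 3

The elements of $T^+$ are hashed into cells, and a cell is marked by putting one of its elements into $U$. A constant fraction of the cells may be empty, so the stored integers are protected by an error-correcting code. A pattern has no obvious way to run a decoder. We therefore store the decoding table in $U$ as well. For part (a) this table only has to be total; it does not have to be correct.

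**The patterns.** Put $d=\lceil90f/\delta\rceil$. The parameters are $\theta,P,\alpha,\beta,L,\Lambda,q,\sigma$, each in $[0,n^{e_1+2})$. Write $h(x)$ for $(\alpha x+\beta)\bmod P$. Below, $w,v_j,i,j,r,b$ are nonnegative, with $w,v_j<L$, $i<\sigma$, $j<d$, $r<q$, $b<2$. The variable $z$ ranges over the positive divisors of $L$ that are smaller than $L$. All quantifier bounds are taken large enough for every value of the parameters. Define the existential formulas
$$
\begin{aligned}
\mathit{Tab}(w,v_j)&:\ \exists x\,\big(u(x)\wedge x<\theta\wedge h(x)\bmod L^2=wL+v_j\big),\\
\mathit{Mark}(i,j,r,b)&:\ \exists x\,\big(u(x)\wedge x\ge\theta\wedge h(x)\bmod 2qd\sigma=2((id+j)q+r)+b\big).
\end{aligned}
$$
We call the pairs $(w,v_j)$ *table cells*, the tuples $(i,j,r,b)$ *data cells*, and $i$ a *slot*.

- Slot $i$ is *active* if $\mathit{Mark}(i,0,0,0)$.
- A word $w$ *fits* $(i,j)$ if there are no $z,b$ with $\mathit{Mark}(i,j,z\bmod q,b)$ and $(w/z)\bmod2\ne b$.
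- Slot $i$ *reads* $v$ if there are $w_j,v_j$ for $j<d$ such that $w_j$ fits $(i,j)$, $\mathit{Tab}(w_j,v_j)$ holds, and $v=\sum_jv_j\Lambda^j$.

Let $\mathit{Bad}$ say that one of the following holds:

- $L$ has an odd divisor greater than $1$;
- for some $i,j,z$, both $\mathit{Mark}(i,j,z\bmod q,0)$ and $\mathit{Mark}(i,j,z\bmod q,1)$ hold;
- for some $w$, there is no $v_0$ with $\mathit{Tab}(w,v_0)$.

Let $\mathit{In}(v)$ say that some active slot reads $v$. Let $\mathit{Out}(v,v')$ say that one of the following holds:

- no slot is active;
- the first active slot reads a value above $v'$;
- the last active slot reads a value below $v$;
- some active slot reads a value below $v$, and the next active slot reads a value above $v'$.

Activity is existential. The notions "fits", "first", "last" and "next" need only negations of existential formulas. So $\mathit{Bad}$, $\mathit{In}$ and $\mathit{Out}$ are patterns.

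**Part (a).** Suppose that $\mathit{Bad}$ fails. Then $L$ is a power of $2$. For each $(i,j)$, the sum of those $z$ for which $\mathit{Mark}(i,j,z\bmod q,1)$ holds is a word that fits $(i,j)$. Since $\mathit{Tab}$ is total, every slot reads at least one value.

Choose one value for each active slot, and let $S$ consist of the chosen values that lie in $[0,n^f)$. Then $v\in S$ implies $\mathit{In}(v)$. If $S\cap[v,v']=\emptyset$, every chosen value is below $v$ or above $v'$. Unless one of the first three cases of $\mathit{Out}$ holds, the sequence of chosen values begins below $v$ and ends above $v'$. Then the fourth case holds.

**Part (b): the code.** For large $n$ there is an $\ell=2\cdot3^\nu$, with $\nu\ge1$, such that
$$\tfrac{\delta}{15}\log n<\ell\le\tfrac{\delta}{5}\log n.$$
Put $L=2^\ell$, $\Lambda=2^{\ell/6}$, $q=3^{\nu+1}$ and $\sigma=\lfloor m/(2040d^2q)\rfloor$. Then $\Lambda^d\ge n^f$. Since $2$ is a primitive root modulo every power of $3$, the numbers $1,2,\dots,2^{\ell-1}$ have distinct nonzero residues modulo $q$.

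A Hamming ball of radius $\ell/4$ contains at most $2^{0.82\ell}$ words of length $\ell$. A greedy choice [12] therefore gives $\Lambda$ codewords at pairwise distance greater than $\ell/4$. Number them from $0$ to $\Lambda-1$.

**Part (b): the hash function.** Choose $\theta$ so that it divides $T^+$ into two parts with at least $m/5$ elements each. Choose a prime $P$ with $n^{e_1}<P\le2n^{e_1}$. For uniformly random $\alpha,\beta\in[0,P)$, the values $h(x)$, $x\in T^+$, are uniform and pairwise independent [3].

For $1\leq J\le P$, each residue modulo $J$ has probability at least $1/(2J)$. By Chebyshev's inequality, a part misses a given residue with probability at most $10J/m$. Call a cell *empty* if the corresponding part misses its residue.

Some table cell is empty with probability at most $10L^4/m\le10n^{-\delta/5}$, which is at most $1/3$ for large $n$. A given data cell is empty with probability at most
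$$\eta=20qd\sigma/m\le1/(102d).$$
Call slot $i$ *spoiled* if $(i,0,0,0)$ is empty or if, for some $j$, more than $\ell/8$ of the $2\ell$ cells $(i,j,z\bmod q,b)$ are empty. By Markov's inequality, this has probability at most $(1+16d)\eta\le1/6$. So more than half of the slots are spoiled with probability at most $1/3$.

We can thus fix $\alpha,\beta$ so that no table cell is empty and at least $\sigma/2$ slots are unspoiled. Since $q=O(\log n)$, we have $\sigma/2\ge cm/\log n$ for a constant $c>0$ and all large $n$.

**Part (b): writing $S$.** Each element of $T^+$ lies in exactly one cell, so any collection of nonempty cells is the set of marked cells for some $U\subseteq T^+$. For each word $w$, mark one table cell $(w,v_0)$, where $v_0$ is the number of a codeword nearest to $w$.

Assign the members of $S$, in increasing order, to unspoiled slots. If slot $i$ receives $v=\sum_jv_j\Lambda^j$ with $v_j<\Lambda$, mark $(i,0,0,0)$. For each $j$ and $z$, also mark $(i,j,z\bmod q,b)$ if it is nonempty, where $b$ is the bit of weight $z$ in codeword number $v_j$. Mark nothing else.

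Then $\mathit{Bad}$ fails. A word that fits $(i,j)$, for an active slot $i$, differs from codeword number $v_j$ in at most $\ell/8$ positions. That codeword is therefore its unique nearest codeword. Hence each active slot reads exactly the value assigned to it. As these values are increasing, $\mathit{In}$ and $\mathit{Out}$ have the stated meanings. ∎

### A.4 Proof of Proposition 4

We use the description of answer sets as well-supported models [6, 8].

Replace each argument $t$ of an auxiliary atom that is not a variable by a fresh variable $V$, and add $V=t$ to the body. Then replace each choice head $\{a\}$ by $a$, and add *not not* $a$ to the body. Both steps preserve safety and here-and-there models.

Call a relevant instance *live* if its body elements without auxiliary predicates are true in $I\cup T$. Both liveness and its negation are patterns in the global variables. Indeed, $H:\mathbf L$ is a block, and its negation is $\exists\mathbf X(\mathbf L\wedge\neg H)$.

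Code the $e$-bounded auxiliary atoms and the relevant instances by polynomials with values in $[0,B)$, where $B$ is a fixed power of $n$. Let $n^f=B^3$, and read $(xB+\lambda)B+y$ as the triple $(x,\lambda,y)$. Let $A(S)$ be the set of $e$-bounded auxiliary atoms whose codes are first components of triples in $S$.

The statement $a\in A(S)$ is a set pattern that uses the block $v\in S$. The statement $a\notin A(S)$ says that $a$ is not $e$-bounded or that $S$ misses an interval, so it is also a set pattern. The same holds for "$S$ has no triple $(x,\lambda',y')$ with $x$ the code of $a$ and $\lambda'<\lambda$", with $\lambda=0$ as a separate case.

Let $\Psi$ say that one of the following holds.

1. Some live instance has all its auxiliary body literals true in $A(S)$, and its head is $\bot$ or lies outside $A(S)$.
2. For some $(x,\lambda,y)\in S$, the number $y$ is not the code of a relevant instance whose head is an $e$-bounded atom with code $x$.
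3. For some $(x,\lambda,y)\in S$, the number $y$ codes a relevant instance that is not live, or has a singly or doubly negated auxiliary literal that is false in $A(S)$, or has an unnegated auxiliary body atom for which $S$ contains no triple with second component below $\lambda$.

This is a set pattern. Suppose that it fails. The failure of case 1 shows that $A(S)$ satisfies $R$. The failure of cases 2 and 3 shows, by induction on $\lambda$, that each atom of $A(S)$ is derivable in the reduct of $R$ with respect to $I\cup T\cup A(S)$. So $A(S)$ is an answer set, which proves (a).

For (b), list $A$ in an order $a_0,a_1,\dots$ in which its atoms are derived in the reduct. For each $\lambda$, put into $S$ the triple consisting of the code of $a_\lambda$, the number $\lambda$, and the code of the instance that derives $a_\lambda$. All three cases fail. ∎

### A.5 Proof of Proposition 5

Let the program be $G\cup D\cup C$, and let $T=\{p(1),\dots,p(m)\}$. Form $R$ from $D\cup C$ as in the proof of Theorem 2(a), and take $\Psi$ from Proposition 4. Then $T$ is not a solution iff at least one of the following holds:

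(i) $\langle T,T\rangle$ violates a relevant instance of a rule of $G$;

(ii) $\langle U,T\rangle$ satisfies $G$ for some $U\subsetneq T$;

(iii) $\Psi$ fails for some $S\subseteq[0,n^f)$ with $|S|\le g'(m)+1$.

Indeed, (i) or (ii) holds iff $T$ is not a candidate, and for a candidate, (iii) holds iff it is not a solution.

Fix a relevant instance and a set $U\subseteq T$. The body of the instance fails at $\langle U,T\rangle$ iff, for some relevant instance $\mathbf L\to H$ of one of its conditional literals, $\mathbf L$ is true and $H$ is false at $\langle T,T\rangle$, or the same happens at $\langle U,T\rangle$. Here $\mathbf L$ is a conjunction of a bounded number of disjunctions of polynomial length, and $H$ is one such disjunction. Literals with atoms outside $V$ are constants. Literals with atoms in $V$ have their classical meaning, whatever $U$ is.

By distributivity, failure of the body is a DNF. Its monomials come from a collection of polynomial size that does not depend on $U$. The value of the head does not depend on $V$. Thus (i) is a disjunction of polynomially many negated DNFs, and for each $U$ the condition in (ii) is a conjunction of polynomially many DNFs.

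For (iii), bring $\Psi$ to the normal form of A.1 and expand its outer quantifiers. The negation of each of its constituents is a constant or a DNF of polynomial size, and only the constants depend on $S$. So, for each $S$, the negation of $\Psi$ is a conjunction of members of a fixed family of polynomially many DNFs. There are $m^{O(g'(m)+1)}$ sets $S$. The stated bounds follow.

Finally, let $G$ be tight, and suppose that $\langle U,T\rangle$ satisfies $G$ and $a\in T\setminus U$. In a rule with head predicate $p$, no $H$ is an unnegated $p$-atom. The value of each $H$ is therefore independent of $U$. Since truth of $\mathbf L$ at $\langle U,T\rangle$ implies its truth at $\langle T,T\rangle$, the value of the whole body is independent of $U$ too. Hence no instance with head atom $a$ has a true body, and $\langle T\setminus\{a\},T\rangle$ satisfies $G$. Only $m$ sets $U$ are needed in (ii). ∎

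### A.6 Proof of Proposition 6

**Restricting the inputs.** For each $(i,j,k)$, select one of the atoms $x(i,j,k)$, $y(i,j,k)$ at random. A monomial with more than $m$ distinct positive literals has all of them selected with probability at most $2^{-m}$. There are polynomially many monomials, so we can fix a selection for which this never happens.

A *hole map* is a partial function $\kappa$ from the $tW$ rows to $[1,n]$. It describes the input that contains no unselected atom, and contains the selected atom for $(i,j,k)$ unless $\kappa(i,j)=k$. A row is full iff $\kappa$ is undefined on it.

Discard the monomials that are false on all these inputs. Each remaining monomial is a conjunction of *equalities* $\kappa(\rho)=k$, on distinct rows, and at most $m$ *inequalities* $\kappa(\rho)\ne k$. An inequality is true when $\kappa(\rho)$ is undefined.

Choose a total $\kappa$ uniformly at random. Write $\kappa\setminus J$ for $\kappa$ made undefined on the set $J$ of rows. More than $m$ given equalities hold together with probability at most $n^{-m}$. So with probability $1-o(1)$, every monomial with more than $m$ equalities is false at every $\kappa\setminus J$. Delete these monomials from all the DNFs. Each monomial that is left mentions at most $2m$ rows.

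A monomial is *open* at a hole map $y$ if all its equalities hold. Its *obstacles* are the rows on which one of its inequalities fails.

**Lemma 2.** *Fix one of the resulting DNFs $\Delta$, a set $J$ of rows, and $\ell\ge1$, and let $y=\kappa\setminus J$. With probability at least $1-2^{1-\ell}$, the following holds: if $\Delta$ is false at $y$, then some set of at most $2m\ell$ rows contains an obstacle of every monomial of $\Delta$ that is open at $y$.*

*Proof.* Order the monomials of $\Delta$, and suppose that $\Delta$ is false at $y$. Every open monomial then has an obstacle. Let $\mu_i$ be the first open monomial whose obstacles avoid all rows mentioned by $\mu_1,\dots,\mu_{i-1}$. If this process stops before $\mu_\ell$ is chosen, the rows mentioned so far form the required set.

Otherwise, let $O_i$ be the set of obstacles of $\mu_i$. These sets are nonempty and disjoint. Put $y_i=y\setminus(O_i\cup\dots\cup O_\ell)$. We claim that $\mu_i$ is the first monomial that is true at $y_i$.

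It is true there, because its obstacles have been removed and the rows of its equalities have not. Those rows lie outside $O_i$ since $\mu_i$ is not contradictory, and outside the later sets by construction. Conversely, any monomial that is true at $y_i$ is open at $y$ and has all its obstacles in $O_i\cup\dots\cup O_\ell$. It was therefore eligible when $\mu_i$ was chosen. This proves the claim.

Hence $y_i$ determines $\mu_i$. To recover $y_{i+1}$, it suffices to list the inequalities of $\mu_i$ that fail at $y$. Each entry of the list is an index in $[1,m]$ together with one bit that marks the end of the list. So, with $v=\sum_i|O_i|\ge\ell$, the map $y$ is determined by $y_1$ and one of $(2m)^v$ strings.

If $y$ is defined on $N$ rows, there are at most $(tW)^vn^{N-v}$ possibilities for $y_1$, against $n^N$ for $y$. Since $n\ge4mtW$, the process reaches $\mu_\ell$ with probability at most
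$$\sum_{v\ge\ell}(2mtW/n)^v\le2^{1-\ell}.$$
∎

**Fixing the holes.** A *transversal* is a set of rows with at most one row from each block. It is *complete* if it has $t$ rows. Take $\ell=m^{d+1}$. The number of pairs of a DNF and a transversal is at most
$$2^{2m}(W+1)^t=2^{o(\ell)}.$$
For large $m$ we can therefore fix $\kappa$ so that the conclusion of Lemma 2 holds for all these pairs, and the deleted monomials are false at every $\kappa\setminus J$. For a transversal $J$, the function $F_{m,t}$ is true at $\kappa\setminus J$ iff $J$ is complete.

**Counting.** Let $E$ be one of the simple disjuncts, and say that $E$ *accepts* $J$ if it is true at $\kappa\setminus J$. It accepts no incomplete transversal. We show that for each incomplete $J'$ there is a set of at most $2m\ell$ rows that meets $J\setminus J'$ for every accepted $J\supseteq J'$.

*Case 1: $E$ is a conjunction of DNFs.* Fix a conjunct $\Delta$ that is false at $\kappa\setminus J'$. If $J$ is accepted, some monomial of $\Delta$ is true at $\kappa\setminus J$. That monomial is open at $\kappa\setminus J'$, and its obstacles lie in $J\setminus J'$. The set given by Lemma 2 is as required.

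*Case 2: $E$ is $\neg\Delta$.* Fix a monomial of $\Delta$ that is true at $\kappa\setminus J'$. If $J$ is accepted, this monomial is false at $\kappa\setminus J$. So $J\setminus J'$ contains the row of one of its at most $m$ equalities.

Every accepted transversal is thus reached from $\emptyset$ in $t$ steps, with at most $2m\ell\le m^{d+3}$ choices at each step. So $E$ accepts at most $m^{(d+3)t}$ transversals. Each of the $W^t=m^{rt}$ complete transversals is accepted by some disjunct. Hence there are at least $m^{(r-d-3)t}$ disjuncts. ∎
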